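# The Price of Ordering Rows and Columns Separately in Hierarchical Tiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gionis, Mannila and Seppänen find tiles in 0–1 data by ordering the rows, ordering the columns independently, and then searching for contiguous rectangles. We ask how many tiles this approach needs when some pair of orderings admits an exact description with $k$ tiles. Grouping equal rows and equal columns gives an exact description with $4k^2$ tiles. We show that the exponent 2 cannot be lowered in the worst case, even with unlimited computation. After the recursive spectral ordering with Hamming similarity, $o(k^2)$ tiles may explain a vanishing fraction of the variance. After any ordering computed from pairwise similarities, $k^2/\mathrm{polylog}\,k$ tiles may leave more than 8% unexplained. After any method that orders the two sides separately, an exact description may need $k^2/\mathrm{polylog}\,k$ tiles. Two upper bounds show that these three kinds of method differ in power when only an approximate description is wanted.

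## 1 Introduction

A hierarchical tile describes a 0–1 matrix by nested rectangles, each carrying a probability. The model is due to Gionis, Mannila and Seppänen [5], who call a tile *geometric* if its rows and its columns are consecutive. For unordered data they sort the rows by a spectral method applied to the row similarities, do the same for the columns, and then look for geometric tiles. Their main theorem says that this finds the correct ordering for a simple class of models. Their stated aim is to find a good ordering whenever one exists.

In this paper we ask how far such a guarantee can be taken. Suppose that, in a hidden order, the data is described exactly by $k$ geometric tiles. Then there are fewer than $2k$ distinct rows and fewer than $2k$ distinct columns. Any orderings that keep equal rows together and equal columns together therefore allow an exact description with $4k^2$ tiles. One would expect a good ordering method to come much closer to $k$.

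We show that the spectral method does not. Moreover, no replacement for it lowers the exponent, as long as the two sides are ordered separately. The reason is that a matrix can have several good pairs of orderings, such that the row ordering of one pair is a poor partner for the column ordering of another.

We consider three increasingly general kinds of method, defined in Section 2. The table summarizes the worst-case bounds. Error is squared error, scaled so that predicting probability $1/2$ everywhere has error 1. The numbers $\delta>0$ and $\varepsilon\in(0,1]$ are arbitrary constants, on which the constants in the tile counts may depend.

| Method | Lower bound | Achievable |
|---|---|---|
| Spectral, with Hamming similarity | Error $1-o(1)$ with $o(k^2)$ tiles | |
| Similarity-based | Error at least $4/45-\delta$ with $ck^2/\log^8k$ tiles | Error $1/2+\delta$ with $O(k^{3/2})$ tiles |
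| Separate, exact fit | $\Omega(k^2/\log^6k)$ tiles | $4k^2$ tiles |
| Separate, approximate fit | Error at least $\varepsilon^2/2-\delta$ with $k^{2-\varepsilon}$ tiles | Error $O(\sqrt\varepsilon)$ with $O(k^{2-\varepsilon})$ tiles |

The lower bounds hold for infinitely many $k$ and use no complexity assumption. They hold even if the best tiling is found once the orderings are fixed. The example for the spectral method satisfies both assumptions of the main theorem of [5], and it tolerates random noise. The upper bounds concern the information available to a method, and we make no claim about their running time.

Section 2 gives the definitions. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 reviews earlier work, and Section 6 lists what remains open.

## 2 Problem Description

Let $A$ be an $m\times n$ 0–1 matrix. We identify it with the sign matrix $B=2A-1$.

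**Tilings.** Fix orderings of the rows and of the columns. A *tiling* is a geometric hierarchical tile in the sense of [5]. It is a rooted tree of rectangles, each a product of two intervals and each carrying a probability. The root is the whole matrix, and the children of a tile are disjoint and contained in it. The *size* is the number of tiles. A cell is predicted by the deepest tile that contains it.

We write $M(i,j)$ for twice the predicted probability minus 1. For a tiling of size $t$, the matrix $M$ is a linear combination of $t$ indicator matrices of rectangles, since each tile adds the difference between its own value and that of its parent.

**Error and likelihood.** The *error* of a tiling is
$$\frac1{mn}\sum_{i,j}\bigl(B(i,j)-M(i,j)\bigr)^2 .$$
Let $e_t$ be the least error of a tiling of size at most $t$ under the given orderings. A matrix is *$k$-tileable* if $e_k=0$ for some pair of orderings.

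Lower bounds on the error carry over to the likelihood. For fixed rectangles, the likelihood is largest when each probability is the frequency $f$ of 1s among the cells that it predicts. Those cells have mean squared error $4f(1-f)$, which is at most the binary entropy of $f$. Hence every tiling of size at most $t$ satisfies
$$-\log_2(\text{likelihood})\ \ge\ mn\,e_t. \tag{1}$$

**Ordering methods.** A method maps a matrix to a pair of orderings. It may be randomized, may know $k$, and may use unlimited time.

A method is *separate* if its output distribution depends on $B$ only through the multiset of columns and the multiset of rows. Here a column is a vector indexed by the row names, and a row is a vector indexed by the column names. This covers every method in which the row ordering does not depend on how the columns are listed, and vice versa. Such a method may use the supports of all itemsets, for example.

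A method is *similarity-based* if its output distribution depends only on $BB^T$, $B^TB$, and the row and column sums. These determine the $2\times2$ contingency table of every pair of rows and every pair of columns. They therefore determine the Hamming, dot-product, cosine and Jaccard similarities. Every similarity-based method is separate.

The *spectral method* is the recursive procedure of [5] with Hamming similarity. Given a set of rows, it forms their similarity matrix $S$ and the Laplacian $L_S=\mathrm{diag}(S\mathbf 1)-S$. It computes a Fiedler vector, that is, a unit vector $v$ with zero sum that minimizes $v^TL_Sv$. It divides the coordinates into two groups so as to minimize the within-group sum of squared deviations. If this sum is less than half of the total, it orders each group recursively and concatenates the results. Otherwise it sorts by $v$. The columns are treated in the same way.

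**The baseline.** The tiles of a tiling of size $k$ cut the rows into at most $2k-1$ intervals. A $k$-tileable matrix thus has at most $2k-1$ distinct rows, and likewise for columns. Equal rows can be recognized from their similarity. So a similarity-based method can always achieve $e_t=0$ with $t=(2k-1)^2+1\le4k^2$.

## 3 Lower Bounds

### 3.1 Windows

Our bounds on the error rest on one observation: away from the corners of its tiles, $M$ is a function of the row plus a function of the column.

Fix the orderings. Let $X$ be a set of rows whose size is a multiple of $w$. Its *windows* of size $w$ are obtained by listing $X$ in order and cutting the list after every $w$ elements. Let a set $Y$ of columns be cut in the same way into windows of size $w'$. Take subsets $X'\subseteq X$ and $Y'\subseteq Y$. Below, $I$ ranges over the nonempty intersections of $X'$ with a window, and $J$ over those of $Y'$.

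**Lemma 1.** *Every tiling of size at most $t$ satisfies*
$$\sum_{X'\times Y'}(B-M)^2\ \ge\ |X'||Y'|-4tww'-\sum_I\sum_{j\in Y'}\frac{\bigl(\sum_{i\in I}B(i,j)\bigr)^2}{|I|}-\sum_J\sum_{i\in X'}\frac{\bigl(\sum_{j\in J}B(i,j)\bigr)^2}{|J|}.$$

*Proof.* The row interval of a tile splits at most two of the sets $I$, and its column interval splits at most two of the sets $J$. Discard each pair $(I,J)$ for which some tile splits both sets. This discards at most $4t$ pairs, containing at most $4tww'$ cells.

On a remaining pair, $M$ has the form $a(i)+b(j)$. The orthogonal projection of $B|_{I\times J}$ onto matrices of this form has squared norm
$$\sum_{j\in J}\frac{\bigl(\sum_{i\in I}B(i,j)\bigr)^2}{|I|}+\sum_{i\in I}\frac{\bigl(\sum_{j\in J}B(i,j)\bigr)^2}{|J|}-\frac{\bigl(\sum_{I\times J}B\bigr)^2}{|I||J|}.$$
The squared error on $I\times J$ is at least $|I||J|$ minus this quantity. Summing over the remaining pairs proves the lemma. ∎

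### 3.2 The Spectral Method

The first example is a large matrix with a thin border. The border holds a vanishing share of the cells, but it determines the Fiedler vectors.

Let $\ell\ge2$ be even and let $q=2^\ell$. Let $H$ be the Kronecker product of the Sylvester–Hadamard matrix of order $q/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $H$ is symmetric and its rows sum to zero. Distinct rows have inner product at most 0, and the largest eigenvalue of $HH^T$ is $2q$.

The matrix $B_\ell$ is symmetric and has two kinds of indices.

- The $q^2$ *main* indices are the pairs $(x,z)$ with $x\in\{1,\dots,q\}$ and $z\in\{\pm1\}^\ell$.
- The *border* indices form a class $0$ of size $c_0=\ell q^{3/2}$, and classes $(i,+)$ and $(i,-)$ of size $c_i=(\ell+2-i)q$ each, for $1\le i\le\ell$.

The entry at $(x,z),(x',z')$ is $H(x,x')$. The entry between $(x,z)$ and class $0$ is $+1$, and the entry between $(x,z)$ and class $(i,\pm)$ is $\pm z_i$. All entries between border indices are $-1$. The number of border indices is $n_b=O(\ell q^{3/2})$, and
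$$c_0>c_1>\dots>c_\ell>q. \tag{2}$$

To model a large data set, let $B_{\ell,N}$ be obtained by repeating every row and every column $N$ times. Now flip each entry independently with a fixed probability $p<1/2$, and let $N$ grow. Each class of equal rows of $B_{\ell,N}$ contains a constant fraction of all rows. The expected Hamming similarity within a class exceeds that between classes by a constant fraction of the number of columns. These are assumptions (i) and (ii) of Theorem 1 in [5].

**Theorem 1.** *Let $k=5q^2$. For every $N$, the matrix $B_{\ell,N}$ is $k$-tileable, but under its spectral orderings*
$$e_t\ \ge\ 1-O\bigl((t/k^2)^{1/3}\bigr)-O\bigl(k^{-1/4}\log k\bigr)\qquad\text{for all }t.$$
*For fixed $\ell$ and $p<1/2$, with probability tending to 1 as $N\to\infty$, the same bound holds for $B_{\ell,N}$ under the spectral orderings computed from the noisy data.*

*Proof.* **A good ordering.** Sort the main indices lexicographically by $(x,z_1,\dots,z_\ell)$, and put the border classes after them. The positive entries of the main part form $q^2/2$ rectangles. The sign $z_i$ is constant on each of $q2^i$ intervals, so the positive entries between the main rows and the column classes $(i,\pm)$ form $q2^i$ rectangles. These add up to fewer than $2q^2$, and the transposed part has the same number. With two rectangles for class 0 and one for the root, the size is at most $4.5q^2+3\le k$.

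**The first split.** We take $N=1$. For general $N$, every eigenvalue and eigenvalue bound below is multiplied by $N^2$.

Let $G=B_\ell B_\ell^T$. The Hamming similarities are $(n+G)/2$. Adding a constant to all similarities shifts the Laplacian by a multiple of the identity on vectors with zero sum. We may therefore work with $G+c_0$, where the constant is added entrywise.

A main row and a border row have inner product $-c_0$. So $G+c_0$ is block diagonal. The zero-sum vector that is constant on each of the two blocks has Laplacian eigenvalue 0. We check that the Laplacian of each block is positive definite on zero-sum vectors.

On the main block,
$$G\bigl((x,z),(x',z')\bigr)=c_0+q\,(HH^T)(x,x')+\sum_{i=1}^\ell 2c_iz_iz_i'. \tag{3}$$
The nonconstant terms have zero row sums and act on mutually orthogonal subspaces. Their largest eigenvalues are $2q\cdot q^2$ and $2c_i\cdot q^2$. By (2), the Laplacian of this block of $G+c_0$ is at least $(2c_0-2c_1)q^2>0$ on zero-sum vectors.

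On the border block, the entries of $G+c_0$ equal $n_b+c_0$, with $q^2$ added within a class and $q^2$ subtracted between $(i,+)$ and $(i,-)$. The added weights contribute a positive semidefinite Laplacian. The subtracted weights lie on disjoint complete bipartite graphs $K_{c_i,c_i}$, whose Laplacians have norm $2c_i$. So on zero-sum vectors the Laplacian is at least
$$(n_b+c_0)n_b-2c_1q^2\ \ge\ 2\ell^2q^3-2(\ell+1)q^3\ >\ 0 .$$

The Fiedler value is therefore simple, and the Fiedler vector takes two values. The method separates the main rows from the border with zero within-group variance, and it recurses.

**The next $\ell$ levels.** Let $U$ be the set of main rows with given values of $z_1,\dots,z_{i-1}$. By (3), the restriction of $G$ to $U$ has constant row sums. A Fiedler vector is then a top eigenvector of this restriction among zero-sum vectors.

The vector $z_i$ has eigenvalue $2c_i|U|$. The vectors $z_{i'}$ with $i'>i$ have eigenvalue $2c_{i'}|U|$, and all other eigenvalues on zero-sum vectors are at most $2q|U|$. By (2), the Fiedler value is simple, and the method splits $U$ by $z_i$ and recurses.

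It follows that main rows with the same $z$ end up consecutive, whatever happens deeper in the recursion. The same holds for the columns.

**The error.** Let $X=X'$ be the main rows and $Y=Y'$ the main columns of $B_{\ell,N}$. Use windows of size $wN$ on both sides, where $w\le q$ is a power of 2. A window $I$ has a single value of $z$, so it contains each $x$ some number $n_x\le N$ of times. Since distinct rows of $H$ have nonpositive inner products,
$$\sum_{j\in Y}\Bigl(\sum_{i\in I}B(i,j)\Bigr)^2\le|Y|\sum_xn_x^2\le|Y|\,N\,|I|.$$
The same bound holds for column windows. Lemma 1 gives
$$e_t\ \ge\ \Bigl(\frac{q^2}{q^2+n_b}\Bigr)^2\Bigl(1-\frac{4tw^2}{q^4}-\frac2w\Bigr).$$
We may assume $t\le q^4$. Taking $w$ within a factor 2 of $\min\{q,(q^4/t)^{1/3}\}$ gives the stated bound.

**Noise.** It suffices to show that the splits above are unchanged. Their number does not depend on $N$, so consider one of them, on a set $U$.

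For distinct rows, the expected Hamming similarity divided by $n$ is
$$s_{ij}=\frac12+\frac{(1-2p)^2G(i,j)}{2n},$$
where $G$ now refers to $B_{\ell,N}$. Use the same formula on the diagonal, which does not affect a Laplacian. By Hoeffding's inequality, with probability tending to 1 the observed values satisfy $\hat s_{ij}=s_{ij}+o(1)$ uniformly.

The Laplacians of $s/|U|$ and $\hat s/|U|$ on $U$ then differ by $o(1)$ in norm. The first has a simple Fiedler value $\lambda$, with a gap independent of $N\ge2$, and its Fiedler vector is the two-valued vector $v$ found above. Scale the Fiedler vectors to have mean square 1. Then $\hat\lambda=\lambda+o(1)$ and, after a choice of sign, $\hat v-v$ has mean square $o(1)$.

Let $d_i=\sum_{j\in U}s_{ij}/|U|$. This is the eigenvalue of the difference of the indicator vectors of two copies of row $i$. Hence $d_i-\lambda$ is a positive constant. The eigenvector equation
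$$(\hat d_i-\hat\lambda)\,\hat v_i=\frac1{|U|}\sum_{j\in U}\hat s_{ij}\hat v_j$$
now gives $\hat v_i=v_i+o(1)$ uniformly in $i$.

The best division into two groups thus has mean squared deviation $o(1)$, so its two means approach the two values of $v$. In a best division every coordinate lies in the group with the nearer mean. The split is therefore the same as without noise, and the recursion continues. ∎

If the "correct ordering" in Theorem 1 of [5] means one in which the planted tiles are geometric, this is a counterexample. If it means only that each class of equal rows is consecutive, there is no conflict, but the example shows that this property guarantees no more than the baseline.

The effect on the score of [5] is as large as it can be. That score adds a penalty proportional to $t\log(mn)$ to the left side of (1). For the $n\times n$ matrix $B_\ell$, the best score is $O(n\log n)$. Under the spectral orderings, a tiling whose penalty is below $n^2$ has $t=o(k^2)$. Every tiling therefore scores at least $(1-o(1))n^2$ bits, the cost of listing the entries.

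### 3.3 Product Matrices

Against a general method we use a family of matrices that the method cannot tell apart. We prove a lower bound for every fixed pair of orderings, averaged over the family. The method has the same output distribution on all members, so the bound holds in expectation for at least one of them.

Both of our families have the following form. Let $\Omega$ be a finite set, and let $f_{uv},g_{uv}:\Omega\to\{\pm1\}^r$ be given for $u,v\in\mathbb Z_D$. Rows are triples $(u,s,x)$ and columns are triples $(v,s',y)$, with $s,s'\in\{1,\dots,r\}$ and $x,y\in\Omega$. The *product matrix* has entries
$$B\bigl((u,s,x),(v,s',y)\bigr)=f_{uv}(x)_{s'}\;g_{uv}(y)_s .$$
A *row group* consists of the rows with given $(u,s)$, and a *column group* of the columns with given $(v,s')$. The *sector* $(u,v)$ consists of the $r^2|\Omega|^2$ cells with given $u$ and $v$.

Suppose that each group is consecutive. If $f_{uv}$ is constant on each of $a$ intervals of a row group, and $g_{uv}$ on each of $b$ intervals of a column group, then the two groups meet in $ab$ constant rectangles. An ordering can thus afford many changes on one side only if it has few on the other.

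**Codes.** Fix $\eta\in(0,1)$. Let $q$ be a large power of 2, and let $F$ be the vector space over $\mathbb F_2$ with $q$ elements. We use a map $\varphi:F\to\{\pm1\}^r$, with $r=\lceil2\eta^{-2}\ln(4q)\rceil$, that has two properties:

- its coordinates are distinct nontrivial characters of $F$;
- $\langle\varphi(a),\varphi(b)\rangle\le\eta r$ whenever $a\ne b$.

Independent random characters will do. The second property concerns only $a+b$, and by Hoeffding's inequality it fails with probability at most $qe^{-\eta^2r/2}\le1/4$. The first fails with probability at most $r^2/q$.

**Rare elements.** A *label* is a map $\xi:\Omega\to F$. Fix any orderings, and cut a group into windows of size $w$. An element is *$\xi$-rare* if at most $\eta w$ elements of its window have the same value of $\xi$.

The next two lemmas say that an ordering cannot be good for many labels at once, and that a small tiling cannot predict the cells where rare rows meet rare columns.

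**Lemma 2.** *Let $\xi_1,\dots,\xi_L$ be labels, any $a$ of which are jointly uniform on $F^a$. Cut a group into windows of size $w=C|\Omega|/q^a$. The fraction of elements that fail to be rare for $a$ or more of the labels is at most $2^L\eta^{-a}/C$.*

*Proof.* In a given window, each label has at most $1/\eta$ values that occur more than $\eta w$ times. There are at most $2^L\eta^{-a}$ ways to choose $a$ labels and one such value for each. Each choice is met by exactly $|\Omega|/q^a=w/C$ elements of the whole group. ∎

**Lemma 3.** *Consider a sector with $f_{uv}=\varphi\circ\xi$ and $g_{uv}=\varphi\circ\xi'$. Cut its row groups into windows of size $w$ and its column groups into windows of size $w'$, where $4tww'\le\eta|\Omega|^2$. Let $X'$ be any set of $\xi$-rare rows of the sector and $Y'$ any set of $\xi'$-rare columns. Every tiling of size at most $t$ satisfies*
$$\sum_{X'\times Y'}(B-M)^2\ \ge\ |X'||Y'|-5\eta r^2|\Omega|^2 .$$

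*Proof.* Apply Lemma 1 to each of the $r^2$ pairs of a row group and a column group, and add the inequalities. The terms $4tww'$ contribute at most $\eta r^2|\Omega|^2$.

For a fixed row group, the sums over $I$, added over all $s'$, contribute at most
$$|\Omega|\sum_I\frac1{|I|}\Bigl\|\sum_{x\in I}\varphi(\xi(x))\Bigr\|^2\ \le\ |\Omega|\sum_I\bigl(\eta w\cdot r+|I|\cdot\eta r\bigr)\ \le\ 2\eta r|\Omega|^2 .$$
Here we used that each $x\in I$ shares its label with at most $\eta w$ elements of $I$, and that different labels give inner product at most $\eta r$. There are $r$ row groups, and the sums over $J$ are bounded in the same way. ∎

### 3.4 Similarity-Based Methods

In this family each row has three labels, which contribute identically to the similarities. A good ordering sorts by a particular one of them, and the similarities do not reveal which.

Let $Z$ be a vector space over $\mathbb F_2$ with $2r<|Z|\le4r$, and let $\Omega=F\times F\times Z$. For $x=(x_1,x_2,z)$ put
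$$\xi_0(x)=x_1,\qquad \xi_1(x)=x_2,\qquad \xi_2(x)=x_1+x_2 .$$
Any two of these labels are jointly uniform. Write $\varphi_l=\varphi\circ\xi_l$ for $l\in\mathbb Z_3$. Let $\psi_1,\psi_2:\Omega\to\{\pm1\}^r$ have as their coordinates $2r$ distinct nontrivial characters of $z$. The $5r$ coordinates of these five maps are distinct nontrivial characters of $\Omega$. They are therefore orthogonal, and each has sum zero.

For $\alpha,\beta\in\mathbb Z_3$, let $B^{\alpha\beta}$ be the product matrix with $D=5$ and the following maps.

| $u+v \bmod 5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $f_{uv}$ | $\varphi_\alpha$ | $\varphi_{\alpha+1}$ | $\varphi_{\alpha+2}$ | $\psi_1$ | $\psi_2$ |
| $g_{uv}$ | $\varphi_\beta$ | $\psi_1$ | $\psi_2$ | $\varphi_{\beta+1}$ | $\varphi_{\beta+2}$ |

**Theorem 2.** *For every $\delta>0$ there are $c>0$ and infinitely many $k$ with the following property. Every similarity-based method has a $k$-tileable input on which $\mathbb E\,e_t\ge4/45-\delta$ for all $t\le ck^2/\log^8k$.*

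*Proof.* **A good ordering.** Keep each group consecutive. Sort each row group first by $z$ and then by $\xi_\alpha$. Sort each column group first by $z$ and then by $\xi_\beta$.

The maps $\psi_1,\psi_2$ are then constant on each of $|Z|$ intervals. The maps used when $u+v=0$ are constant on each of $|Z|q$ intervals, and the others on each of $|\Omega|=|Z|q^2$ intervals. In all five cases, a row group and a column group meet in at most $|Z|^2q^2$ constant rectangles. So each of the nine matrices is $k$-tileable with
$$k=25r^2|Z|^2q^2+1=\Theta(q^2\log^4q).$$

**The method cannot tell the matrices apart.** All row and column sums are zero. By orthogonality of the coordinates of the maps $g_{uv}$, rows in different groups are orthogonal. Two rows $x,\bar x$ of the same group have inner product
$$|\Omega|\Bigl(\sum_{l\in\mathbb Z_3}\langle\varphi_l(x),\varphi_l(\bar x)\rangle+\sum_{l=1}^2\langle\psi_l(x),\psi_l(\bar x)\rangle\Bigr).$$
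This does not depend on $\alpha$ or $\beta$. The same calculation applies to the columns.

**The error.** Fix any orderings. Let $C\ge8\eta^{-3}$ be a fixed power of 2, and cut every group into windows of size $w=C|\Omega|/q^2$. By Lemma 2 with $a=2$, all but a fraction $\eta$ of the rows are rare for at least two of the three labels. The same holds for the columns.

Let $t\le\eta q^4/(4C^2)$, a bound of order $k^2/\log^8k$. Apply Lemma 3 to the sectors with $u+v=0$, taking all $\xi_\alpha$-rare rows and all $\xi_\beta$-rare columns. These sectors make up one fifth of the matrix. Since $\alpha$ and $\beta$ vary independently, the average of $e_t$ over the nine matrices is at least
$$\frac15\Bigl(\Bigl(\frac23(1-\eta)\Bigr)^2-5\eta\Bigr).$$
For small $\eta$ this exceeds $4/45-\delta$. ∎

### 3.5 Separate Methods

A separate method knows the input up to permutations, so it can work out what an optimal pair of orderings looks like. What defeats it is symmetry. We use matrices that arise from one another both by permuting only the rows and by permuting only the columns.

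Let $\Omega=F^L$, with coordinates indexed by $\mathbb Z_L$, and let $D=L$. For $\alpha,\beta\in\mathbb Z_L$ define
$$B^{\alpha\beta}\bigl((u,s,x),(v,s',y)\bigr)=\varphi(x_{v+\alpha})_{s'}\;\varphi(y_{u+\beta})_s. \tag{4}$$
For exact fit we need only the simplest case, in which $q=2$, $r=1$ and $\varphi(a)=(-1)^a$.

**Theorem 3.** *(a) For infinitely many $k$, every separate method has a $k$-tileable input on which the smallest tiling with zero error has expected size $\Omega(k^2/\log^6k)$.*

*(b) Fix $\varepsilon\in(0,1]$ and $\delta>0$. For infinitely many $k$, every separate method has a $k$-tileable input on which $\mathbb E\,e_t\ge\varepsilon^2/2-\delta$ for all $t\le k^{2-\varepsilon}$.*

*Proof.* **The method cannot tell the matrices apart.** Column $(v,s',y)$ of $B^{\alpha\beta}$ equals column $(v+\alpha,s',\tilde y)$ of $B^{00}$, where $\tilde y_u=y_{u+\beta}$. This is a bijection, so all $L^2$ matrices have the same multiset of columns. In the same way they have the same multiset of rows.

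**A good ordering.** It suffices to order $B^{00}$. Let $\lambda(u,v)\in\{1,\dots,L\}$ be congruent to $u+v$ modulo $L$, and keep each group consecutive. Sort row group $(u,s)$ lexicographically, with $x_v$ as key number $\lambda(u,v)$. Sort column group $(v,s')$ lexicographically, with $y_u$ as key number $L+1-\lambda(u,v)$.

The two groups meet in $q^{\lambda(u,v)}q^{L+1-\lambda(u,v)}$ constant rectangles. So all the matrices are $k$-tileable with
$$k=L^2r^2q^{L+1}+1 .$$

**Part (a).** Take $q=2$ and $r=1$, let $L$ grow, and fix any orderings. Restrict attention to the sector $(0,0)$, with the induced orderings.

Let $a_l$ count the consecutive pairs of its rows that differ in $x_l$, and define $b_l$ likewise for columns. All $2^L$ vectors occur, so $\sum_la_l\ge2^L-1$ and $\sum_lb_l\ge2^L-1$.

For consecutive rows $i,i'$ and consecutive columns $j,j'$, consider the mixed difference
$$B(i,j)-B(i',j)-B(i,j')+B(i',j').$$
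For $B^{\alpha\beta}$ it is nonzero at exactly $a_\alpha b_\beta$ positions. For the indicator matrix of a rectangle it is nonzero at no more than four. A tiling with zero error therefore has size at least $a_\alpha b_\beta/4$. The average over $\alpha$ and $\beta$ is at least
$$\frac{(2^L-1)^2}{4L^2}=\Omega(k^2/\log^6k).$$

**Part (b).** Put $h=\lfloor(2-\varepsilon)(L+1)\rfloor+1$, so that $h\ge L+2$. Fix $L$ so large that
$$h\le2L\qquad\text{and}\qquad\tfrac12(2-h/L)^2\ge\tfrac12\varepsilon^2-\tfrac12\delta .$$
Then fix $\eta$ with $(5L^2+2)\eta\le\delta/2$, and a power of two $C\ge L2^L\eta^{-L-1}$. Let $q$ grow. Since $r=O(\log q)$, we have $k^{2-\varepsilon}=o(q^h)$. We may thus assume $t\le\eta q^h/(4C^2)$.

Fix any orderings. The labels are the $L$ coordinates. For $a=1,\dots,L$, cut every group into windows of size $w_a=C|\Omega|/q^a$. For a row or column $i$, let $\rho_l(i)$ be the largest $a$ such that $i$ is rare for coordinate $l$ at window size $w_a$. Put $\rho_l(i)=0$ if there is no such $a$.

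Call $i$ *typical* if, for every $a$, it fails to be rare at size $w_a$ for at most $a-1$ coordinates. By Lemma 2, all but a fraction $\eta$ of the rows are typical, and likewise for columns.

For typical $i$, at least $L-a+1$ coordinates $l$ have $\rho_l(i)\ge a$. So for uniformly random $l$, the number $\rho_l(i)$ stochastically dominates the uniform distribution on $\{1,\dots,L\}$.

Call a cell $(i,j)$ in sector $(u,v)$ of $B^{\alpha\beta}$ *lost* if
$$\rho_{v+\alpha}(i)+\rho_{u+\beta}(j)\ge h .$$
The lost cells of a sector form at most $L^2$ disjoint products
$$\{i:\rho_{v+\alpha}(i)=a\}\times\{j:\rho_{u+\beta}(j)=b\},\qquad a,b\ge1,\quad a+b\ge h .$$
For each of them $4tw_aw_b\le\eta|\Omega|^2$, so Lemma 3 applies. Hence $e_t$ is at least the fraction of lost cells minus $5L^2\eta$.

Now choose $\alpha$ and $\beta$ independently and uniformly. A cell with a typical row and a typical column is lost with probability at least
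$$\frac{\bigl|\{(a,b)\in\{1,\dots,L\}^2:a+b\ge h\}\bigr|}{L^2}=\frac{(2L-h+1)(2L-h+2)}{2L^2}\ \ge\ \frac12\Bigl(2-\frac hL\Bigr)^2 .$$
The average of $e_t$ is therefore at least $\frac12(2-h/L)^2-2\eta-5L^2\eta\ge\varepsilon^2/2-\delta$. ∎

The case $\varepsilon=1$ says that, with as many tiles as the hidden model has, a separate method may leave almost half of the variance unexplained.

## 4 Upper Bounds

The conclusions of Theorems 1–3 weaken as the class of methods grows. We now show that they must. Theorem 1 does not extend to all similarity-based methods, and Theorem 2 does not extend to all separate methods.

Heights, widths and areas are measured as fractions of the whole matrix. A cell is *good* for a partition of the rows if its column is constant on the class of its row. Goodness for a partition of the columns is defined symmetrically. Refining a partition keeps good cells good.

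**Lemma 4.** *A $k$-tileable matrix can be divided into at most $4k$ constant submatrices, called pieces, with the following property. For all $\gamma,h>0$ there is a partition of the rows into at most $2\lceil1/(\gamma h)\rceil$ classes, keeping equal rows together, for which all but a fraction $2\gamma$ of the cells of every piece of height at least $h$ are good. The same holds for columns and widths.*

*Proof.* Take orderings with an exact tiling of size at most $k$. We may assume that equal rows are consecutive, and likewise columns. Indeed, deleting a row and reinserting it next to an equal row requires no new tile.

A rectangle with $d$ disjoint rectangular holes is divided into at most $3d+1$ rectangles by extending the vertical sides of the holes until they meet another hole or the boundary. Doing this for every tile and its children gives at most $4k$ pieces.

Cut the rows into at most $K=\lceil1/(\gamma h)\rceil$ intervals of at most $\lceil m/K\rceil$ rows each. A piece partly overlaps at most two intervals, each in at most $m/K\le\gamma hm$ rows. Its other cells are good.

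Finally, turn every run of equal rows that has been cut into a class of its own. This adds fewer than $K$ classes and makes no good cell bad. ∎

We call a piece *tiny* if its area is below $\gamma/k$. Tiny pieces cover an area of at most $4\gamma$.

The first method clusters the rows and the columns, and chooses how to divide the budget of tiles between the two sides.

**Theorem 4.** *For every integer $d\ge1$ and every $\delta>0$, there is a similarity-based method that achieves $e_t\le1-1/d+\delta$ on all $k$-tileable matrices, with $t=O_\delta(k^{1+1/d})$.*

*Proof.* Let $\gamma=\delta/12$, and write $\|\cdot\|^2$ for the mean square of the entries. Identify a partition with the projection that averages over its classes.

The method chooses $c\in\{0,\dots,d-1\}$, a row partition $P$ with at most $2\lceil k^{(c+1)/d}/\gamma^2\rceil$ classes, and a column partition $Q$ with at most $2\lceil k^{1-c/d}/\gamma^2\rceil$ classes. It chooses them to minimize
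$$\|B-PB\|^2+\|B-BQ\|^2, \tag{5}$$
which is determined by $BB^T$ and $B^TB$. It then makes every class consecutive.

The matrix $PBQ$ is the prediction of a tiling of size $O_\delta(k^{1+1/d})$. Its error is $\|B-PB\|^2+\|P(B-BQ)\|^2$, which is at most (5). It remains to bound the minimum of (5).

Define the *type* of a piece that is not tiny as the largest $c\le d-1$ for which its height is at most $k^{-c/d}$. Pieces of type at most $c$ have height at least $\gamma k^{-(c+1)/d}$. Pieces of type at least $c$ have width at least $\gamma k^{c/d-1}$.

Apply Lemma 4 with these two thresholds. The quantity $\|B-PB\|^2$ is at most the fraction of cells that are not good for $P$. It is therefore at most $6\gamma$ plus the area of the types above $c$. Likewise, $\|B-BQ\|^2$ is at most $6\gamma$ plus the area of the types below $c$. For the type $c$ of largest area, (5) is at most $1-1/d+12\gamma$. ∎

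The second method deals with symmetry directly. It combines several symmetric copies of a coarse partition, which is affordable because each copy has few classes.

**Theorem 5.** *For every integer $d\ge1$, there is a randomized separate method that achieves $\mathbb E\,e_t\le\sqrt{7/d}$ on all $k$-tileable matrices, with $t=O_d(k^{2-1/(d+1)})$.*

*Proof.* The method takes the lexicographically first matrix $B_0$ with the same multiset of rows and the same multiset of columns as the input $B$. This matrix is also $k$-tileable. Let $\Gamma$ be the group of pairs of permutations $(\pi,\sigma)$ with $B_0(\pi i,\sigma j)=B_0(i,j)$ for all $i,j$.

Put $\gamma=1/d$ and $K=k^{1/(d+1)}$. A piece of $B_0$ that is not tiny has width at least $1/K$ or height at least $\gamma K/k$. Lemma 4 gives a row partition $P_0$ with $O_d(k/K)$ classes and a column partition $Q_0$ with $O_d(K)$ classes. All but a fraction $6\gamma$ of the cells are good for at least one of them.

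Let $P$ be the image of $P_0$ under a uniformly random element of $\Gamma$. Independently, let $Q$ be the common refinement of $d$ independent random images of $Q_0$. Both partitions have $O_d(k^{d/(d+1)})$ classes, and they keep equal rows and equal columns together. The method makes each class consecutive, and it groups equal rows or columns within a class.

*Reduction to $B=B_0$.* There are permutations $\pi,\sigma$ with $B(i,j)=B_0(\pi i,j)=B_0(i,\sigma j)$. Then $(\pi,\sigma^{-1})\in\Gamma$. The pair $(P,Q)$ acts on $B$ as $(\pi P,Q)$ acts on $B_0$, and these two pairs have the same distribution. We may therefore assume $B=B_0$.

*Few cells are bad.* Call a cell *bad* if it is good for neither $P$ nor $Q$. Consider an orbit of $\Gamma$ on the cells. Let $p$ be the fraction of the orbit that is good for $Q_0$, and $e$ the fraction that is good for neither $P_0$ nor $Q_0$.

A cell of this orbit fails to be good for $P$ with probability at most $p+e$. Independently, it fails to be good for $Q$ with probability at most $(1-p)^d$. It is thus bad with probability at most $e+p(1-p)^d\le e+1/d$. The expected fraction of bad cells is at most $6\gamma+1/d=7/d$.

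*The tiling.* Consider a class $I$ of $P$ and a class $J$ of $Q$. In the block $I\times J$, let $a$ be the fraction of constant columns and $b$ the fraction of constant rows. The fraction of bad cells in the block is $(1-a)(1-b)$.

If $a\ge b$, use one tile for each group of equal columns in $J$. Otherwise use one tile for each group of equal rows in $I$. With frequencies as probabilities, the error in the block is at most
$$\min\{1-a,\,1-b\}\le\sqrt{(1-a)(1-b)}.$$
By concavity of the square root, the expected total error is at most $\sqrt{7/d}$. The matrix has fewer than $2k$ distinct rows and fewer than $2k$ distinct columns, so the size is at most $1+2k(|P|+|Q|)$. ∎

## 5 Related Work

Hierarchical tiles, and the idea of reducing combinatorial tiles to geometric ones by ordering, come from [5]. Tatti and Vreeken [13] find an optimal subtile of an ordered matrix in time $O(mn\min\{m,n\})$. Our lower bounds are unaffected by such improvements to the search, because they hold for the best tiling. They concern the model of [5], and we make no claim for the overlapping sibling tiles allowed in [13].

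Spectral ordering is known to succeed under stronger assumptions. Atkins, Boman and Hendrickson [2] treat Robinson similarity matrices and the consecutive ones problem. Recanati, Kerdreux and d'Aspremont [12] use several eigenvectors to recover linear and circular orders. Balakrishnan et al. [3] analyze recursive splitting on hierarchical block matrices. On the negative side, Guattery and Miller [6] construct graphs on which spectral separators are poor. Our first example shares with theirs the use of a product structure to control eigenvectors. Theorems 2 and 3 differ in kind, since they do not depend on any particular algorithm.

For several other objectives it is safe to treat the two sides separately. Lenstra [9] observed that the bond energy objective splits into two traveling salesman problems. For partitions into a grid, independent clustering of rows and columns gives a constant-factor approximation, as shown by Puolamäki, Hanhijärvi and Garriga [11] and by Anagnostopoulos, Dasgupta and Kumar [1]. These are the closest earlier results to ours, and bounding the error by (5) is their argument. Theorem 3 shows that no such approximation guarantee holds for hierarchical tiles, even with $k^{2-\varepsilon}$ tiles. We know of no earlier lower bound of this type. Gavish and Coifman [4] study matrices whose rows and columns are organized jointly.

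Counting corners is a standard way to bound the number of rectangles; see Karloff et al. [7]. The map $\varphi$ is a small-bias code [10]. The binary case of (4) is a two-sided form of the index function from communication complexity [8].

## 6 Concluding Remarks

When rows and columns are ordered separately, the worst-case number of tiles needed for an exact description is $k^2$, up to logarithmic factors. Grouping equal rows and columns already achieves this. Pairwise similarities give no polynomial saving even when a small constant error is allowed, and the spectral method can lose almost all of the structure. A substantially better guarantee for exact fit requires a method in which the two orderings depend on each other.

Some gaps remain. The least error that similarity-based methods can guarantee with $k^{2-\varepsilon}$ tiles, as $\varepsilon\to0$, lies between $4/45$ and $1/2$. For separate methods it lies between $\varepsilon^2/2$ and $O(\sqrt\varepsilon)$. We have not optimized the logarithmic factors, and Theorems 2 and 3 are proved for noise-free inputs only.

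## References

1. A. Anagnostopoulos, A. Dasgupta, and R. Kumar. Approximation algorithms for co-clustering. In *PODS*, 2008.
2. J. Atkins, E. Boman, and B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM Journal on Computing*, 28(1), 1998.
3. S. Balakrishnan, M. Xu, A. Krishnamurthy, and A. Singh. Noise thresholds for spectral clustering. In *NIPS*, 2011.
4. M. Gavish and R. Coifman. Sampling, denoising and compression of matrices by coherent matrix organization. *Applied and Computational Harmonic Analysis*, 33(3), 2012.
5. A. Gionis, H. Mannila, and J. K. Seppänen. Geometric and combinatorial tiles in 0–1 data. In *PKDD*, LNAI 3202, pages 173–184, 2004.
6. S. Guattery and G. Miller. On the quality of spectral separators. *SIAM Journal on Matrix Analysis and Applications*, 19(3), 1998.
7. H. Karloff, F. Korn, K. Makarychev, and Y. Rabani. On parsimonious explanations for 2-D tree- and linearly-ordered data. In *STACS*, 2011. arXiv:1101.1941.
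8. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1), 1999.
9. J. K. Lenstra. Clustering a data array and the traveling-salesman problem. *Operations Research*, 22(2), 1974.
10. J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4), 1993.
11. K. Puolamäki, S. Hanhijärvi, and G. Garriga. An approximation ratio for biclustering. *Information Processing Letters*, 108(2), 2008.
12. A. Recanati, T. Kerdreux, and A. d'Aspremont. Reconstructing latent orderings by spectral clustering. arXiv:1807.07122, 2018.
13. N. Tatti and J. Vreeken. Discovering descriptive tile trees by mining optimal geometric subtiles. In *ECML PKDD*, 2012. arXiv:1902.02861.
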